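# Conformal Controllers in a Crowd: Safe Decisions When No Robot Is Safe Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what happens when the agents around a conformal controller are themselves conformal controllers. The guarantee of Conformal Decision Theory requires a decision that is safe whatever the world does, and a robot that others can hit may have none. We assume only that each robot can compensate, in either direction, for any *bounded* behavior of a neighbor. For losses shared by pairs of robots, we determine the minimax total excess risk over all local rules that are calibrated when run alone. It equals the deficiency of a fractional matching problem, and independent conformal controllers attain it at rate $O(1/T)$, without communication and on adversarial data. In the basic case, everyone can be kept safe exactly when the risk budgets satisfy Hall's condition. For the standard update, the constant in the rate can be exponential in the number of robots. A nonlinear update makes it linear, and a little budget slack makes it logarithmic. Both orders are optimal, even for centralized algorithms.

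## I. Introduction

Conformal Decision Theory, due to Lekeufack et al. [1], adjusts the aggressiveness $\lambda_t$ of a decision-maker by
$$\lambda_{t+1}=\lambda_t+\eta(\varepsilon-\ell_t),\tag{1}$$
where $\ell_t$ is the latest loss and $\varepsilon$ is a risk budget. The average loss is at most $\varepsilon+O(1/T)$ provided the decisions are *eventually safe*: keeping $\lambda$ below a fixed threshold for $K$ rounds must give average loss at most $\varepsilon$, whatever else happens.

Now suppose that every robot in a warehouse runs (1). The assumption becomes doubtful, since the navigation experiment in [1] already finds that a stationary robot can be walked into. A new feedback loop also appears. When one robot yields, its neighbors see smaller losses and become more aggressive, so it must yield further. Each robot might be perfectly calibrated against neighbors with frozen settings, and still fail when they all adapt.

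We characterize when this happens. The answer, informally, is that

> *if the risk budgets **can** be divided among the pairwise encounters, independent conformal controllers meet all of them; if not, **no** rule that is calibrated alone can guarantee safety.*

We prove three things.

- **Composition.** Independent conformal controllers bring the fleet's total miscalibration to within $O(1/T)$ of a matching deficiency $\Delta_*$ (Theorem 1). No monotonicity, continuity or stationarity is needed, and no robot knows who its neighbors are.
- **A matching converse.** Any local rules that are calibrated alone, randomized or not, can be forced to incur total excess risk $\Delta_*$ (Theorem 2). In the basic case, $\Delta_*=0$ is Hall's condition (Corollary 3).
- **The optimal dependence on fleet size.** With $N$ robots, (1) can overspend by an amount exponential in $N$. A modified controller reduces this to $O(N)$, or to $O(\log N)$ with slack, and neither order can be improved (Theorems 4 and 5).

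Section V shows that composition can fail for the nearest-neighbor type of loss used in [1], and for encounters among three agents.

## II. Related Work

**Online & Multi-Agent Conformal Methods.** Update (1) descends from adaptive conformal inference [2]. Nonlinear functions of the accumulated error were introduced in [3], [4]. These guarantees rely on the calibrating agent being able to force a small loss by itself, as do later uses of [1] in multi-agent control [5] and AI oversight [6]. Interactive conformal prediction treats several adapting agents through repeated batch calibration, with a contraction condition [7] or with sensitivity bounds and communication [8]. To our knowledge, no earlier result characterizes when online conformal controllers compose.

**Gradient Equilibrium & Decentralized Control.** Vector versions of (1) are analyzed in [9], [10] under *restorativity*, which asks that the update not point outward far from the origin. Perceptron cycling theorems [11], [12] use a related condition. In our setting the update can point outward arbitrarily far from the origin, and the iterates can diverge. The closest control result we know is that of Agner and Rantzer [13], where decentralized PI controllers on a fixed, structured interconnection reach an equilibrium minimizing a weighted sum of errors. Our interconnection may change adversarially and need have no equilibrium.

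**Matching & Balancing Games.** Hall-type conditions on independent sets also govern stochastic matching queues [14]. Our first potential adapts the idea of comparing sorted partial sums with a staircase, familiar from the carpool problem [15]. That slack permits logarithmically many levels is familiar from approximate matching [16]. The linear lower bound specializes an argument of Bárány [17].

## III. Conformal Decision Theory for Fleets

There are $N$ robots and a family $E$ of *encounters*, each a subset of $[N]$ of size one or two. A pair represents a loss shared by two robots, such as a near miss. A singleton represents a private loss.

In round $t$, robot $i$ chooses $\lambda^i_t\in\mathbb R$, with larger values more aggressive. The world, which includes the predictors, planners and physics, then chooses losses $c_{e,t}\ge0$. It may use the entire history. Robot $i$ observes only its own total,
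$$\ell^i_t=(Ac_t)_i:=\sum_{e\ni i}c_{e,t}\in[0,1].$$
Its empirical risk is $\hat R^i_T=\frac1T\sum_{t\le T}\ell^i_t$.

Each robot has a *band* $[\alpha_i,\beta_i]\subseteq[0,1]$. The upper end is its risk budget. The lower end rules out meeting the budget through needless caution. Update (1) corresponds to $\alpha_i=\beta_i=\varepsilon$. Our goal is to control the total miscalibration
$$\delta(\hat R_T),\qquad\text{where }\ \delta(r):=\sum_i\operatorname{dist}\big(r_i,[\alpha_i,\beta_i]\big).$$
This quantity bounds the total excess risk $\sum_i(\hat R^i_T-\beta_i)^+$.

We write $x^\pm=\max(\pm x,0)$, $\alpha(I)=\sum_{i\in I}\alpha_i$, and $s_e=\sum_{i\in e}s_i$ for $s\in\mathbb R^N$. A *window* consists of $K$ consecutive rounds, and a bar denotes an average over a window.

## IV. Theory & Fleet Controller Algorithm

Eventual safety asks for one threshold that works against all behavior of the neighbors. We exchange the quantifiers and add the mirror-image condition.

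**Definition 1 (Relatively Safe and Risky).** A run is *admissible* if there are a horizon $K\ge1$, a nondecreasing *modulus* $\psi$ on $[0,\infty)$ with $\psi(x)>x$, and *nominal losses* $\nu_{e,t}\ge0$ such that the following hold for every window, every $e\in E$, every $i\in e$ and every $x\ge0$.

- **(S)** If $\lambda^i\le-\psi(x)$ and $\lambda^j\le x$ for $j\in e\setminus\{i\}$ throughout the window, then $\bar c_e\le\bar\nu_e$.
- **(R)** If $\lambda^i\ge\psi(x)$ and $\lambda^j\ge-x$ for $j\in e\setminus\{i\}$ throughout the window, then $\bar c_e\ge\bar\nu_e$.

The robots know none of $K$, $\psi$ and $\nu$. When neither party dominates, the loss is unconstrained.

For example, suppose an incident of size $b$ occurs exactly when $p_t\lambda^i_t+q_t\lambda^j_t>\xi_t$. An adversary picks the prediction error $\xi_t\in(-h,h)$ and the influences $p_t,q_t\in[1,\kappa]$. Neither robot can prevent incidents alone. Nevertheless, Definition 1 holds with $K=1$, any $\nu_{e,t}\in[0,b]$, and
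$$\psi(x)=\kappa x+h.\tag{2}$$

In our controller, each robot keeps a *credit* $z^i$, starting from $z^i_1=0$:
$$z^i_{t+1}=z^i_t+\tau^i_t-\ell^i_t,\qquad
\tau^i_t=\begin{cases}\alpha_i,&z^i_t>0,\\ \beta_i,&z^i_t\le0,\end{cases}\qquad
\lambda^i_t=g_i(z^i_t).\tag{3}$$
The *link* $g_i$ is any increasing bijection of $\mathbb R$. Taking $\alpha_i=\beta_i$ and $g_i(z)=\lambda^i_1+\eta_iz$ gives (1), with arbitrary budgets, learning rates and initial values.

To express the modulus in units of credit, let $G(x)=\max_i\max_{|z|\le x}|g_i(z)|$. Let $\chi(x)$ be the least $y$ such that $g_i(y)\ge\psi(G(x))$ and $g_i(-y)\le-\psi(G(x))$ for all $i$. Then $\chi(x)>x$, and $\chi=g^{-1}\circ\psi\circ g$ for a common odd link $g$. Define a ladder
$$w_0=0,\qquad w_{k+1}=\chi(w_k+K)+K.\tag{4}$$

**Theorem 1 (Composition).** *Suppose all robots use (3), the run is admissible, and $\delta(A\bar\nu)\le\Delta$ on every window. Then for all $T\ge1$ and all $i$,*
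$$\delta(\hat R_T)\le\Delta+\frac{w_1+\dots+w_N+NK}{T},\qquad
\operatorname{dist}\big(\hat R^i_T,[\alpha_i,\beta_i]\big)\le\Delta+\frac{w_N+K}{T}.\tag{5}$$

In particular, if the nominal losses fit the bands, every robot has an $O(1/T)$ guarantee, as it would alone.

*Proof of Theorem 1.* Summing (3) gives $\hat R^i_T=\frac1T\sum_t\tau^i_t-z^i_{T+1}/T$. The first term lies in the band, so
$$\operatorname{dist}\big(\hat R^i_T,[\alpha_i,\beta_i]\big)\le|z^i_{T+1}|/T.\tag{6}$$
For $s\in\{-1,0,1\}^N$, let $k(s)$ be the number of zero entries. Define
$$F(z)=\max_{s\in\{-1,0,1\}^N}\Big(\langle s,z\rangle-\sum_{m=k(s)+1}^{N}w_m\Big).$$
Then $F(0)=0$, $F(z)\ge\|z\|_1-\sum_{m=1}^Nw_m$, and $F(z)\ge\|z\|_\infty-w_N$. Lemma 1.2 below gives $F(z_{nK+1})\le nK\Delta$ for $n=\lfloor T/K\rfloor$. The remaining rounds change each credit by at most $K$, and (5) follows from (6). ∎

**Lemma 1.1.** *Let $z$ be the credit vector at the end of a window, and let $i\in e$ and $k\ge0$.*

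1. *If $z^i\le-w_{k+1}$ and $z^j\le w_k$ for $j\in e\setminus\{i\}$, then $\bar c_e\le\bar\nu_e$.*
2. *If $z^i\ge w_{k+1}$ and $z^j\ge-w_k$ for $j\in e\setminus\{i\}$, then $\bar c_e\ge\bar\nu_e$.*

*Moreover, for any robot, $z^i\ge w_1$ implies $\bar\tau^i=\alpha_i$, and $z^i\le-w_1$ implies $\bar\tau^i=\beta_i$.*

*Proof.* Credits move by at most one per round, so during the window they stay within $K$ of their final values. In case 1, put $x=w_k+K$. Throughout the window, robot $i$ has credit at most $-\chi(x)$ and robot $j$ has credit at most $x$. Hence $\lambda^i\le-\psi(G(x))$ and $\lambda^j\le G(x)$, and (S) applies. Case 2 follows in the same way from (R). The last claim holds because $w_1>K$. ∎

**Lemma 1.2.** *If a window takes the credits from $z'$ to $z$, then $F(z)\le F(z')+K\Delta$.*

*Proof.* Put $r=A\bar\nu$. For any $s\in\mathbb R^N$,
$$\frac{\langle s,z-z'\rangle}{K}=\sum_is_i(\bar\tau^i-r_i)+\sum_es_e(\bar\nu_e-\bar c_e).\tag{7}$$
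Choose $s$ attaining $F(z)$, so that $F(z)-F(z')\le\langle s,z-z'\rangle$, and let $k=k(s)$. Changing one entry of $s$ to or from zero cannot increase the objective. Therefore
$$s_iz^i\ge w_{k+1}\ \text{ if }s_i\ne0,\qquad |z^i|\le w_k\ \text{ if }s_i=0.$$

If $s_e<0$, some party has $s_i=-1$ and any other party has $s_j\le0$. Lemma 1.1 then gives $\bar c_e\le\bar\nu_e$. Similarly, $s_e>0$ gives $\bar c_e\ge\bar\nu_e$. So the second sum in (7) is nonpositive. Notice that an encounter between a very aggressive and a very cautious robot, which neither may control, has $s_e=0$ and drops out.

By Lemma 1.1 again, each nonzero term of the first sum is $\alpha_i-r_i$ or $r_i-\beta_i$. That sum is therefore at most $\delta(r)\le\Delta$. ∎

**Remark 1.** Suppose (S) and (R) hold only for the conditional means of the losses given the past. Compute auxiliary credits from these means, using the same $\tau^i_t$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-p$ they stay within $D=\sqrt{(T/2)\log(2N/p)}$ of the true credits through round $T$. Applying the proof to them gives (5), with $K+D$ in place of $K$ in (4) and (5).

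### The Exact Limit of Local Calibration

Fix $a,b\in\mathbb R^E$ with $0\le a\le b$ and $\alpha\le Ab\le\mathbf 1$. Let $\mathcal W(a,b)$ be the class of worlds that, for some $K$ and $\psi$, always satisfy (S) with $\nu\equiv a$ and (R) with $\nu\equiv b$. Thus a dominant party can push the loss rate of encounter $e$ down to $a_e$ or up to $b_e$. Every constant $\nu$ between $a$ and $b$ is then nominal, so Theorem 1 holds with the *deficiency*
$$\Delta_*:=\min_{a\le\nu\le b}\delta(A\nu).$$

Whenever $a\le c_t\le b$ for all $t$, every algorithm has $\delta(\hat R_T)\ge\Delta_*$. One might still hope for a better rule that errs only by underspending. We show that there is none.

A *local rule* chooses $\lambda_t$ measurably from its own past losses and a private random seed. It may be designed with knowledge of $E$, $a$, $b$ and all the bands. Call the rule of robot $i$ *calibrated alone* if $\operatorname{dist}(\hat R_T,[\alpha_i,\beta_i])\to0$ almost surely in every nonanticipating, possibly randomized, single-robot environment in which, for some $B>0$,
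$$\lambda_t\le-B\Rightarrow\ell_t\le\beta_i,\qquad \lambda_t\ge B\Rightarrow\ell_t\ge\alpha_i.\tag{8}$$
Controller (3) is calibrated alone: apply Theorem 1 with $N=1$, taking $\nu_t$ to be the point of the band nearest $\ell_t$.

**Theorem 2 (Minimax Excess Risk).** *For any local rules that are calibrated alone, some world in $\mathcal W(a,b)$ forces*
$$\limsup_{T\to\infty}\sum_i(\hat R^i_T-\beta_i)^+\ge\Delta_*\quad\text{almost surely}.$$
*In this world, each $c_{e,t}$ is a fixed nondecreasing function of $(\lambda^i_t)_{i\in e}$. Consequently the minimax long-run total excess risk is exactly $\Delta_*$, and (3) attains it.*

*Proof of Theorem 2.* Define
$$H(s)=\sum_i(\alpha_is_i^+-\beta_is_i^-)-\sum_e(b_es_e^+-a_es_e^-).$$
By Lemma 2.1 below, the maximum of $H$ over $\{-1,0,1\}^N$ is $\Delta_*$. Take a maximizer $s$, and let $P=\{i:s_i=1\}$ and $Q=\{i:s_i=-1\}$. Setting $s_i$ to zero cannot increase $H$, which gives
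$$\sum_{e\ni i,\ e\cap Q=\emptyset}b_e+\sum_{e\ni i,\ e\cap Q\ne\emptyset}a_e\le\alpha_i\qquad(i\in P).\tag{9}$$
On any run with $a\le c_t\le b$, we have $\langle s,\hat R_T\rangle\le\sum_e(b_es_e^+-a_es_e^-)$. Rearranging,
$$\sum_{j\in Q}(\hat R^j_T-\beta_j)\ge\Delta_*+\sum_{i\in P}(\hat R^i_T-\alpha_i).\tag{10}$$
It remains to make the robots in $P$ spend as they would alone.

*The world.* Given thresholds $1=B_1<B_2<\cdots$ tending to infinity, put
$$\sigma(\lambda)=\operatorname{sign}(\lambda)\,\#\{n:B_n\le|\lambda|\},\qquad u_e=\sum_{i\in e}\sigma(\lambda^i).$$
Set $c_e=b_e$ if $u_e>0$ and $c_e=a_e$ if $u_e<0$. If $u_e=0$, set $c_e=b_e$, with one exception: set $c_e=a_e$ when $e$ joins $i\in P$ to a member of $Q$ and $\lambda^i<0$. This loss is nondecreasing. The world belongs to $\mathcal W(a,b)$, with $K=1$ and $\psi(x)$ the least threshold above $x$.

*Truncation.* Let *world $n$* be the same construction using only $B_1,\dots,B_n$, and consider $i\in P$ in that world. If $\lambda^i\ge B_n$, all its encounters have loss $b_e$, so $\ell^i\ge\alpha_i$. If $\lambda^i\le-B_n$, all its encounters with $Q$ have loss $a_e$, so (9) gives $\ell^i\le\beta_i$. Regarding the other robots as part of its environment, robot $i$ faces (8) with $B=B_n$. Hence $\liminf_T\hat R^i_T\ge\alpha_i$ almost surely in world $n$.

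*Choice of thresholds.* Given $B_1,\dots,B_n$, choose a deterministic $T_n\ge n$ such that, in world $n$,
$$\sum_{i\in P}(\hat R^i_{T_n}-\alpha_i)\ge-1/n$$
with probability at least $1-2^{-n}$. Then choose $B_{n+1}\ge B_n+1$ so large that, with probability at least $1-2^{-n}$, every $|\lambda^i_t|$ with $t\le T_n$ in world $n$ is below $B_{n+1}$.

On the latter event, the full world and world $n$ produce the same run through $T_n$ from the same seeds. By Borel–Cantelli, almost surely both events hold for all large $n$. Applying (10) at the times $T_n$ completes the proof. ∎

**Lemma 2.1.** $\Delta_*=\max_{s\in\{-1,0,1\}^N}H(s)$.

*Proof.* This is the standard duality and rounding argument for fractional matchings. We have
$$\delta(r)=\max_{s\in[-1,1]^N}\sum_i\big(\min(\alpha_is_i,\beta_is_i)-s_ir_i\big).$$
The objective is concave in $s$ and affine in $r$, so the minimax theorem gives $\Delta_*=\max_{[-1,1]^N}H$. For $\theta\in(0,1)$, let $s^\theta_i=\operatorname{sign}(s_i)\mathbf 1\{|s_i|>\theta\}$. This rounding is odd and nondecreasing, so it preserves each of the inequalities $s_i\ge0$, $s_i\le0$, $s_e\ge0$ and $s_e\le0$. Since $s=\int_0^1s^\theta d\theta$, we obtain $H(s)=\int_0^1H(s^\theta)d\theta$. Thus some $s^\theta$ does at least as well as $s$. ∎

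**Remark 2.** The modulus in Theorem 2 depends on the rules. A dichotomy holds in the single world with $B_n=n$, which has modulus $x+1$. If all control variables stay above $-n$, the run coincides forever with the run in world $n$. So for any rules calibrated alone, almost surely either some $\lambda^i_t$ is unbounded below, or the total excess risk has lower limit at least $\Delta_*$.

The deficiency has a simple form when caution can eliminate a shared loss. Let $\Gamma(I)$ denote the set of neighbors of $I$.

**Corollary 3 (Hall's Condition).** *Suppose $E$ consists of pairs, $a=0$, and $b_e\ge\alpha_i$ whenever $i\in e$. Then*
$$\Delta_*=\max_{I\text{ independent}}\big(\alpha(I)-\beta(\Gamma(I))\big),$$
*where $I=\emptyset$ is allowed. Rules that are calibrated alone can therefore keep every robot within its long-run budget throughout $\mathcal W(0,b)$ if and only if*
$$\alpha(I)\le\beta(\Gamma(I))\quad\text{for every independent set }I.$$
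*Even when this fails, (3) gives $\hat R^j_T\le\beta_j+O(1/T)$ for every maximizing $I$ and every $j\notin\Gamma(I)$.*

*Proof.* For independent $I$, the vector $s=\mathbf 1_I-\mathbf 1_{\Gamma(I)}$ has all $s_e\le0$, so $H(s)=\alpha(I)-\beta(\Gamma(I))$. Conversely, take a maximizer of $H$ with $|P|$ smallest. Then (9) is strict, so every edge meeting $P$ also meets $Q$. Thus $P$ is independent, $\Gamma(P)\subseteq Q$, and $H(s)\le\alpha(P)-\beta(\Gamma(P))$. The equivalence now follows from Theorems 1 and 2.

Finally, every loss incurred in $I$ is also incurred in $\Gamma(I)$. For a maximizing $I$, this gives
$$\sum_{i\in I}(\alpha_i-\hat R^i_T)+\sum_{j\in\Gamma(I)}(\hat R^j_T-\beta_j)\ge\Delta_*.$$
By (5), all other contributions to $\delta(\hat R_T)$ total $O(1/T)$. ∎

### Large Fleets

Under the modulus (2) with $\kappa>1$, linear links make $w_N$ of order $\kappa^N$. The link $g(z)=\sinh z$ does much better. Put $L=\operatorname{arsinh}\max(\kappa,h)$. The addition formula gives $\sinh(x+L)\ge\kappa\sinh x+h$ for $x\ge0$. Hence $\chi(x)\le x+L$ and
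$$w_k\le k(2K+L).\tag{11}$$
This link needs no knowledge of $\kappa$, $h$ or $K$.

Slack in the bands also reduces the number of rungs that the credits can climb. Let $d(i,j)$ be the distance in the graph of pairs in $E$, infinite between components.

**Theorem 4 (Slack).** *Suppose all robots use (3) on an admissible run, and $\underline\alpha:=\min_i\alpha_i>0$. Suppose that for some $\gamma\in(0,1)$, on every window, $r=A\bar\nu$ satisfies*
$$\alpha_i\le(1-\gamma)r_i,\qquad(1+\gamma)r_i\le\beta_i\qquad\text{for all }i.$$
*Put*
$$Z=\max_o\sum_ie^{-\gamma d(o,i)/8}\le N,\qquad n=1+\Big\lfloor\frac8\gamma\log\frac{12Z}{\gamma\underline\alpha}\Big\rfloor.$$
*Then $\operatorname{dist}(\hat R^i_T,[\alpha_i,\beta_i])\le(2w_n+K)/T$ for all $i$ and $T$.*

On a two-dimensional grid $Z=O(\gamma^{-2})$, so the bound does not depend on $N$. Slack is easy to arrange. If the point bands $\{\varepsilon_i\}$ satisfy Hall's condition in Corollary 3, widen them to $[(1-2\gamma)\varepsilon_i,\varepsilon_i]$ with $\gamma<1/2$, and divide the nominal losses by $1+\gamma$.

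*Proof of Theorem 4.* Let $\rho=e^{\gamma/8}$. Say that $x$ has *level* $k$ if $w_k\le|x|<w_{k+1}$. Set $\phi(x)=0$ at level zero. At level $k\ge1$, set $\phi(x)=\rho^{k+2}$ for $x>0$ and $\phi(x)=-\rho^k$ for $x<0$. Then $\Phi(x)=\int_0^x\phi$ is convex and nonnegative, with subgradient $\phi(x)$. Define
$$V_o(z)=\sum_i\rho^{-d(o,i)}\Phi(z^i),\qquad V=\max_oV_o,\qquad M=\frac{6Z}{\gamma\underline\alpha}.$$
Since $\rho^n>2M$,
$$\Phi(x)\ge\rho^n(|x|-w_n)>M|x|\qquad\text{whenever }|x|\ge2w_n.\tag{12}$$

Suppose $V$ increases over a window ending at $z$, and choose $o$ with $V(z)=V_o(z)$. Then $V_o$ increased too. Lemma 4.1 below gives $\|s\|_1\le M$, where $s_i=\rho^{-d(o,i)}\phi(z^i)$. Using $\Phi(x)\le x\phi(x)$, we get
$$\max_i\Phi(z^i)\le V(z)\le\langle s,z\rangle\le M\|z\|_\infty.$$
By (12), $\|z\|_\infty<2w_n$, and hence $V(z)\le2Mw_n$.

By induction, $V\le2Mw_n$ after every multiple of $K$ rounds. At those times (12) forces $\|z\|_\infty<2w_n$. Credits move by at most $K$ in between, and (6) finishes the proof. ∎

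**Lemma 4.1.** *If a window takes $z'$ to $z$, and $s_i=\rho^{-d(o,i)}\phi(z^i)$, then*
$$V_o(z)-V_o(z')\le K\Big(3Z-\frac{\gamma\underline\alpha}{2}\|s\|_1\Big).$$

*Proof.* By convexity it suffices to bound (7), and only the component of $o$ contributes. Write $\pi_i=\rho^{-d(o,i)}$, and let $k_i$ be the level of $z^i$. The weights of neighbors differ by a factor of at most $\rho$.

By Lemma 1.1 and the slack, the first sum in (7) is at most $-\gamma\sum_i|s_i|r_i$. Encounters whose parties all have level at most one contribute at most $\rho^3\sum_i\pi_i(r_i+\bar\ell^i)\le3Z$ to the second sum.

Consider any other encounter $e$. If it is a singleton, or its credits do not have strictly opposite signs, Lemma 1.1 with $k=0$ makes its term nonpositive. Otherwise $e=\{i,j\}$ with $z^i>0>z^j$ and $\max(k_i,k_j)\ge2$. There are three cases with $s_e\neq0$.

1. *$s_e<0$.* If $k_i=0$, then $k_j\ge2$. If $k_i\ge1$, then $\pi_j\rho^{k_j}>\pi_i\rho^{k_i+2}$, so $k_j+1>k_i+2$. Either way $k_j\ge k_i+2$. Lemma 1.1 with $k=k_i+1$ makes the term nonpositive.
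2. *$s_e>0$ and $k_i\ge k_j+2$.* Lemma 1.1 with $k=k_j+1$ makes the term nonpositive.
3. *$s_e>0$ and $k_i\le k_j+1$.* Then $k_j\ge1$, so $|s_j|\ge\rho^{-1}\pi_i\rho^{k_i-1}=\rho^{-4}s_i$. As $\bar c_e\ge0$, the term is at most $(1-\rho^{-4})s_i\bar\nu_e\le\frac\gamma2s_i\bar\nu_e$.

The terms from case 3 total at most $\frac\gamma2\sum_i|s_i|r_i$. Adding the bounds and using $r_i\ge\underline\alpha$ proves the lemma. ∎

The next theorem shows that the exponential cost of linear links is real, and that the sinh link has the optimal dependence on $N$.

**Theorem 5 (Lower Bounds).** *Let $N\ge2$, and fix the modulus (2) with $\kappa\ge1$ and $h>0$. A world can force each of the following on an admissible run with $K=1$ and $A\nu_t\equiv\frac12\mathbf 1$.*

*(a) Against (1) with $\varepsilon=\frac12$, $\lambda_1=0$ and any common $\eta>0$: $\ \hat R^N_T\ge\frac12+\frac{\kappa^{N-1}}{4T}$ for some $T$.*

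*(b) Against any algorithm, even centralized and randomized: $\ |\hat R^i_T-\frac12|\ge\frac{N-1}{4T}$ for some $i$ and $T$.*

*(c) Against any such algorithm, if $N=2\cdot4^T$ with $T\ge1$: $\ \operatorname{dist}(\hat R^i_T,[\frac38,\frac58])\ge\frac{\log_4(N/2)}{8T}$ for some $i$.*

*Proof.* (a) Take the path $1,\dots,N$ together with the singletons $\{1\}$ and $\{N\}$, and let all nominal losses be $\frac14$. The world maintains $z^i=(-1)^{N-i+1}m_i/4$ with integers $m_i\ge0$. In each round it changes one loss from $\frac14$ to $0$ or $\frac12$, so as to make one of two moves:

- If $m_1=0$, use $\{1\}$ to raise $m_1$ to one.
- If $m_i\ge1$ and $m_{i+1}\le\kappa m_i$, use $\{i,i+1\}$ to transfer one unit from $m_i$ to $m_{i+1}$.

The first move is admissible because $\lambda^1=0$. In the second, $|\lambda^{i+1}|\le\kappa|\lambda^i|$, so robot $i+1$ does not dominate. The move reduces $|z^i|$, which is the direction permitted if robot $i$ dominates.

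Each move increases $\sum_i i\,m_i$ by one, and the credits are bounded by the proof of Theorem 1. So eventually no move is available. Then $m_1\ge1$ and $m_{i+1}>\kappa m_i$ for all $i<N$, whence $T(\hat R^N_T-\frac12)=m_N/4\ge\kappa^{N-1}/4$.

For (b) and (c), let $E$ contain all singletons and pairs. In each round the world selects disjoint pairs. A selected pair has nominal loss $\frac12$ and actual loss $\mathbf 1\{\lambda^i+\lambda^j>0\}$. An unpaired robot has nominal and actual private loss $\frac12$. All other losses, nominal and actual, are zero. Every such run is admissible.

(b) Let $y=\sum_t(2\ell_t-\mathbf 1)$. Selecting only the pair $\{1,j\}$ moves $y$ by $\pm v_j$, where $v_j=\mathbf 1_{\{1,j\}}$. Start with the set of integer points satisfying $\|y\|_\infty<(N-1)/2$. Repeatedly delete a point $y$ if, for some $j$, neither $y+v_j$ nor $y-v_j$ remains. If every point is deleted, the world forces an exit from the box by always selecting the corresponding $j$. This gives the claim.

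Otherwise a nonempty set $Y$ survives. Consider the convex piecewise linear function
$$f(\theta)=\max_{y\in Y}\Big(\theta y^1-\sum_{j\ge2}j\,y^j\Big).$$
At $\theta=j$, the objective is constant along $v_j$. So there are two maximizers whose first coordinates differ by one, and the slope of $f$ jumps by at least one. This happens at each of $\theta=2,\dots,N$. Every slope is the first coordinate of a point of $Y$, so these coordinates span at least $N-1$. That is impossible inside the box.

(c) After $t$ rounds, maintain disjoint sets $U$ and $U'$ of size $4^{T-t}$. Cumulative loss is constant on each set, and larger on $U$ by $t/2$. In the next round, pair half of $U$ with half of $U'$. At least half of these pairs have the same loss; select exactly half with that loss. If it is one, keep their members in $U$ and equally many unpaired members of $U'$. If it is zero, keep their members in $U'$ and equally many unpaired members of $U$. The gap grows by $\frac12$.

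After $T$ rounds, two risks differ by $\frac12$, so one is at least $\frac18$ from the band. ∎

The table summarizes the worst-case constant multiplying $1/T$ for each robot when $\Delta=0$. The modulus is (2) with $\kappa>1$, and all parameters except $N$ are fixed.

| Controller | Point bands | Bands with slack |
|---|---|---|
| Linear link, as in [1] | $\Theta(\kappa^N)$ | $N^{O(1)}$ |
| Sinh link | $O(N)$ | $O(\log N)$ |
| Any algorithm | $\Omega(N)$ | $\Omega(\log N)$ |

## V. Examples

We work out multi-agent examples in the three domains of [1]. All conclusions are exact, and no simulation is involved.

### A. Robot Navigation on a Ring

**Setup.** Four robots form the cycle $1,2,3,4$. They run (1) from $\lambda_1=0$ with common $\eta$ and $0<\varepsilon\le\frac38$. A pair has loss $0$ if $\lambda^i+\lambda^j\le-\eta$, and loss $\frac12$ if $\lambda^i+\lambda^j\ge\eta$. Between these thresholds, the edges of robot 1 have loss $\frac43\varepsilon$ in odd rounds, and the edges of robot 3 have that loss in even rounds. The remaining losses are zero.

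**Loss Function.** We compare the sum $\sum_{e\ni i}c_e$ with the maximum $\max_{e\ni i}c_e$. Like the loss in [1], the maximum counts only the closest encounter.

**Results.** Under the maximum, robots 2 and 4 lose $\frac43\varepsilon$ in every round, while robots 1 and 3 do so in alternate rounds. Indeed, these losses keep $|\lambda^i+\lambda^j|\le\frac23\eta\varepsilon$ on every edge, so neither threshold is ever reached. Two robots exceed their budgets by a third forever.

Under the sum, the world lies in $\mathcal W(0,\frac12\mathbf 1)$ and Hall's condition holds. Every risk is $\varepsilon+O(1/T)$. Since the sum bounds the maximum, calibrating the sum controls the nearest-neighbor risk, although calibrating that risk directly does not.

### B. A Shared Manufacturing Cell

**Setup.** A central arm receives parts from $m\ge2$ feeders, and a failed handover counts against both parties. All budgets equal $\varepsilon\le1/m$, with $a_e=0$ and $b_e=1/m$.

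**Results.** With point bands, Corollary 3 gives $\Delta_*=(m-1)\varepsilon$. In the proof of Theorem 2, take $P$ to be the feeders and $Q$ the arm. For any rules calibrated alone, some world then drives the upper limit of the arm's risk to at least $m\varepsilon$. Giving each feeder the band $[\varepsilon/m,\varepsilon]$ in (3) keeps every robot within budget, up to $O(1/T)$. No larger common lower end permits this.

### C. Trading Pools with Three Members

**Setup.** Four traders with budget $0<\varepsilon\le\frac12$ run (1) with common $\eta$. They share the pools
$$e_1=\{1,3,4\},\quad e_2=\{2,3,4\},\quad e_3=\{1,2,3\},\quad e_4=\{1,2,4\}.$$

**Loss Function.** Trader $i$ has extra influence on pool $e_i$:
$$c_{e_i}=\frac\varepsilon3\Big(1+\tanh\Big(2\lambda^i+\sum_{j\in e_i}\lambda^j\Big)\Big).$$
Conditions (S) and (R) hold with $\psi(x)=4x+1$ and $\nu\equiv\varepsilon/3$. At $\lambda=0$, every budget is met exactly.

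**Results.** The line $\lambda=(x,x,-x,-x)$ is invariant, and on it $x_{t+1}=x_t+\frac{\eta\varepsilon}3\tanh x_t$. From any $x_1>0$ we get $x_t\to\infty$, and the risks of traders 3 and 4 tend to $\frac43\varepsilon$. So Theorem 1 does not extend to encounters of size three, even in a smooth, monotone and stationary world.

## VI. Discussion & Conclusion

When losses are shared by pairs and added up, a matching problem decides whether conformal controllers compose. The predictors, the dynamics and the division of influence affect only the constant in the guarantee. This suggests a design procedure: count every encounter, choose bands that satisfy the matching condition with some slack, and use the sinh link.

A natural alternative is to cap every $\lambda^i$ at some $x\ge0$. If $A\bar\nu\le\beta$, condition (S) then restores eventual safety with threshold $-\psi(x)$. But a capped robot is no longer calibrated alone, since it can leave its whole budget unused whenever the appropriate setting lies above the cap. Theorem 2 shows that such a sacrifice is unavoidable when $\Delta_*>0$, and Theorem 1 shows that it is unnecessary when $\Delta_*=0$.

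Like the guarantee in [1], ours concern average loss, and spending a budget is only a proxy for utility. We also leave open the exact condition for nearest-neighbor losses and larger encounters, where the cancellation in Lemma 1.2 is unavailable.
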